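# Scale-Free Generalization Bounds for Discriminative Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity-based classifier assigns a point to the class whose training points have the largest weighted similarity to it. Yang and Li (2022) bounded its error by a sum of pairwise similarities between classes. Their remainder is quadratic in the number of classes and inversely proportional to an absolute margin. Absolute margins vanish when the similarity is narrow, even if the classifier is accurate. We prove a bound in which each margin is divided by the total similarity at the point and is computed with that point left out. It holds for every measurable similarity with values in $[0,1]$ and for all learned weights simultaneously. At a fixed relative margin, the remainder is $O(\sqrt{(D+\log(2/\delta))/n})$, where $D$ is an explicit divergence of the weights from uniform. It does not depend on the similarity, the dimension or the number of classes, and a lower bound shows that its order is optimal. The proof also gives a dimension-free sub-Gaussian inequality for the leave-one-out error of nearest neighbor rules.

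## 1 Introduction

Discriminative clustering judges a partition of the data by how well a classifier trained on that partition generalizes. Yang and Li (2022) develop this idea for the classifier
$$
f_S(x)=\operatorname*{argmax}_{y\in[c]}h_S(x,y),\qquad h_S(x,y)=\sum_{j:\,y_j=y}\alpha_jS(x,x_j).
$$
Here $S$ is a similarity with values in $[0,1]$, and $\alpha$ is a learned probability vector. Write $S_{ij}=S(x_i,x_j)$ and $m_i=h_S(x_i,y_i)-\max_{y\ne y_i}h_S(x_i,y)$. Let $\hat R_n=\frac1n\sum_i\min\{1,(1-m_i/\gamma)_+\}$ be the ramp loss.

Their main theorem (Theorem 4.2 of that paper) assumes a decomposition $S=S^+-S^-$ into positive semi-definite (PSD) kernels whose diagonals are at most $R_0^2$. It also assumes $\sum_{i,j:\,y_i=y_j}\alpha_i\alpha_jS^\pm_{ij}\le(B^\pm)^2$. It states that, with probability $1-\delta$, the generalization error satisfies
$$
R(f_S)\le\hat R_n+O\left(\frac{c^2(B^++B^-)\big(R_0+R_0^2\sqrt{\log(4/\delta)}\big)}{\gamma\sqrt n}+\sqrt{\frac{\log(4/\delta)}n}\right),\tag{1}
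$$
and that for $\gamma\ge1$,
$$
\hat R_n\le1-\frac1{n\gamma}\sum_{i,j}\frac{\alpha_i+\alpha_j}2S_{ij}+\frac2{n\gamma}\sum_{i<j}(\alpha_i+\alpha_j)S_{ij}\mathbf 1_{y_i\ne y_j}.\tag{2}
$$

The classifier does not change when $S(x,t)$ is multiplied by a positive function of $x$, but these bounds do. They become vacuous for narrow kernels. In this paper we prove bounds that have the same invariance as the classifier.

### 1.1 Contributions and Main Results

Firstly, we prove scale-free versions of both (1) and (2) in Theorem 4.3. They need no spectral decomposition, continuity or symmetry, and they do not depend on $c$. A parameter $\tau\in[0,1]$ interpolates between absolute margins ($\tau=1$) and purely relative margins ($\tau=0$). At a fixed relative margin and confidence level, the remainder is

- $O(n^{-1/2})$ for uniform weights, however narrow the similarity is;
- $O(\sqrt{\log n/(n\tau)})$ for arbitrary weights;
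- $O(\sqrt{(1+D_\tau(\alpha))/n})$ in general, with $D_\tau$ given in Definition 3.2.

Theorem B.1 shows that the last order is optimal.

Secondly, we prove the concentration inequality behind these bounds (Lemma 4.1). It applies to any rule for which deleting a *random* training point has a small effect, even if one particular point decides the prediction. As a consequence, the dimension can be removed from the classical exponential inequality for the leave-one-out error of nearest neighbor rules (Appendix A).

Thirdly, we extend the pairwise bound to clustering, where the weights, the metric and a labeling from a given family are all chosen from the same data (Theorem 5.1).

### 1.2 Connection to Related Works

Classification with general similarities was studied by Balcan et al. (2008). The factor $c^2$ in (1) comes from Koltchinskii and Panchenko (2002), and Lei et al. (2019) reduce it to logarithmic factors for kernel classes. Tight margin bounds are now known for halfspaces and finite voting classes (Larsen and Schalburg, 2025a,b). Optimal uniform convergence rates are known for general real-valued classes (Alon et al., 2026).

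All of these results measure complexity at an absolute scale. So do the PAC-Bayesian bounds for averaging classifiers (Langford et al., 2001) and for general similarities (Germain et al., 2011). Our endpoint $\tau=1$ is of this known type. Our contribution concerns smaller $\tau$, down to $\tau=0$.

Leave-one-out analysis does apply to narrow similarities, but the earlier bounds have other limitations. For the $k$-nearest neighbor rule, Rogers and Wagner (1978) prove a dimension-free bound with polynomial tails. The exponential bounds of Devroye and Wagner (1979a) and Celisse and Mary-Huard (2018) contain a geometric constant that is exponential in the dimension. Bax et al. (2019) avoid this constant by using a different, inclusion–exclusion estimator. For kernel rules, Devroye and Wagner (1979b) obtain polynomial tails that depend on the range of the kernel. The bounds of Feldman and Vondrák (2018) and Bousquet et al. (2020) require uniform stability, which fails for narrow similarities. To our knowledge, no earlier leave-one-out bound for this classifier is sub-Gaussian with constants independent of both $S$ and the dimension, even for uniform weights.

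For $\tau=0$ and uniform weights, our pairwise sum is, up to an affine change, the objective of neighborhood components analysis (Goldberger et al., 2004). A related normalized similarity is derived through density estimation by Yang et al. (2014).

Our proofs use several known devices:

- averaging hold-out bounds by convexity (Blum et al., 1999);
- the PAC-Bayesian change of measure (McAllester, 1999);
- exponential races, also called the Gumbel-max trick (see Maddison et al., 2014);
- sampling of votes (Schapire et al., 1998);
- antithetic multilevel differences (Giles and Szpruch, 2014).

Section 2 shows where absolute margins fail. Section 3 gives the setup, Section 4 the main theorem, and Section 5 the application to clustering. The main proofs are in Appendix C. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 Significance of Scale-Free Bounds over Existing Margin Bounds

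Improving the dependence on $c$, or removing logarithms, cannot repair the following two defects.

**Proposition 2.1.** Let $n_y$ be the number of sample points with label $y$.

(a) For every $S$, every $\alpha$ and every $\gamma\ge1$, the right side of (2) is at least $1-\max_yn_y/n$.

(b) Suppose $S$ is PSD with unit diagonal and $\sum_{i\ne j}S_{ij}\le1$ for every $j$. Then $\hat R_n+2R_0B^+/(\gamma\sqrt n)\ge1$ for every $\alpha$ and every $\gamma>0$.

*Proof.* Put $a=\frac1n\sum_ih_S(x_i,y_i)=\frac1n\sum_j\alpha_j\sum_{i:\,y_i=y_j}S_{ij}$. Then $\hat R_n\ge1-a/\gamma$. Part (a) follows from $a\le\max_yn_y/n$. In (b) we have $a\le2/n$, $R_0\ge1$ and $(B^+)^2\ge\sum_j\alpha_j^2\ge1/n$. ∎

**Significance.** By (a), the pairwise bound (2) is never below the training error of the best constant classifier. By (b), every bound of the usual kernel form is vacuous for narrow kernels.

For example, let $X$ be uniform on $[0,1]\cup[3,4]$ and labeled by its interval. Use uniform weights and a Gaussian kernel of bandwidth $n^{-3}$. With probability tending to one, all distances between sample points exceed $n^{-5/2}$ and each class has at least two points. Then (b) applies. On the same event, every relative margin defined below exceeds $1/2$ at $\tau=0$, so Theorem 4.3 certifies an error of $O(n^{-1/2})$.

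## 3 Problem Setup

Let $z_i=(x_i,y_i)$, $i\in[n]$, be i.i.d. from a distribution $P$ on $\mathcal X\times[c]$, with $n,c\ge2$. Let $S:\mathcal X\times\mathcal X\to[0,1]$ be measurable. The probability vector $\alpha$ may depend on the sample in any way. We write $R(f_S)=\Pr[f_S(X)\ne Y]$, where $(X,Y)\sim P$ is a fresh example and ties are broken arbitrarily.

**Definition 3.1.** For $\tau\in[0,1]$ let $S_\tau=\tau+(1-\tau)S$. For $A\subseteq[n]$, the *normalized scores* $p^A(x)\in\mathbb R^c$ are
$$
p^A_y(x)=\frac{\sum_{j\in A:\,y_j=y}\alpha_jS(x,x_j)}{\sum_{j\in A}\alpha_jS_\tau(x,x_j)},\qquad\text{with }0/0=0.
$$
We abbreviate $[n]\setminus\{i\}$ to $-i$. The *relative margins* and the *empirical margin error* are
$$
r_i=p^{-i}_{y_i}(x_i)-\max_{y\ne y_i}p^{-i}_y(x_i),\qquad\hat R_{\gamma,\tau}(\alpha)=\frac1n\#\{i:r_i<\gamma\}.
$$

The denominators are at most one, so normalization can only enlarge a positive margin. The classifier $f_S$ itself does not depend on $\tau$.

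**Definition 3.2.** The *complexity of the weights* is
$$
D_\tau(\alpha)=\sum_{j=1}^n\frac{\alpha_j\log(n\alpha_j)-\alpha_j+1/n}{\max\{\alpha_j,\tau\}}\in[0,\infty].
$$

The numerators are nonnegative and sum to $\mathrm{KL}(\alpha)=\sum_j\alpha_j\log(n\alpha_j)\le\log n$. Thus $D_\tau$ vanishes at uniform weights, $D_1=\mathrm{KL}(\alpha)$, and
$$
D_\tau(\alpha)\le\frac{\mathrm{KL}(\alpha)}{\max\{\tau,\min_j\alpha_j\}}.
$$

## 4 Generalization Bound for Similarity-Based Classifier

In this section we write the normalized scores as an average of nearest neighbor votes. We then control the leave-one-out error of such averages.

### 4.1 Generalization Bound

A *rule* is a bounded measurable function $f_\omega(A,z)$ that depends on the sample only through $(z_j)_{j\in A}$. Here $A\subseteq[n]$, $z$ is a test example, and $\omega$ is a parameter. Write $Pf(A)=\int f(A,z)\,dP(z)$, and define
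$$
\partial f(A,z)=\sum_{j\in A}\big(f(A,z)-f(A\setminus\{j\},z)\big),\qquad
\Delta(f)=\frac1n\sum_{i=1}^n\big(Pf(-i)-f(-i,z_i)\big).
$$

**Lemma 4.1.** Fix a rule $f$, a distribution $\pi$ of $\omega$, and numbers $K,s\ge0$, $0<b\le\kappa$ and $\delta\in(0,1)$. Put $\Lambda=K+\log(1/\delta)$. Call a possibly data-dependent distribution $\rho$ *admissible* if $\mathrm{KL}(\rho\|\pi)\le K$ and $\mathbb E_\rho f_\omega(A,z)^2\le b^2$ for all $A,z$. Each of the following holds with probability at least $1-\delta$.

(a) Every admissible $\rho$ with $\mathbb E_\rho(\partial f_\omega(A,z))^2\le\kappa^2$ for all $A,z$ satisfies
$$\mathbb E_\rho\Delta(f_\omega)\le10\sqrt{b\kappa\Lambda/n}.$$

(b) Suppose $f_\omega(A,z)=f_\omega(A\cap A_\omega,z)$ for sets $A_\omega$ determined by $\omega$. Then every admissible $\rho$ with $\mathbb E_\rho|A_\omega|\le s$ satisfies
$$\mathbb E_\rho\Delta(f_\omega)\le4b\sqrt{(\Lambda+s)/n}.$$

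Part (a) is the main tool. Part (b) is a standard sample compression argument.

We next define a *race*. Let $T_1,\dots,T_n$ be independent exponential variables with rates $\alpha_1,\dots,\alpha_n$, where $T_j=\infty$ if $\alpha_j=0$. Let $\omega$ consist of the set
$$A_\omega=\{j:\ T_j<\infty,\ \tau T_j\le\min\nolimits_lT_l\}$$
together with the times $(T_j)_{j\in A_\omega}$. Denote the law of $\omega$ by $\rho_\alpha$, and let $\pi$ be this law for uniform weights.

Given $A$ and $x$, the *winner* $\iota$ is the index $j\in A\cap A_\omega$ that maximizes $S_\tau(x,x_j)/T_j$. Ties go to the smallest index. With $e_1,\dots,e_c$ the standard basis, the *vote* is
$$
V_\omega(A,x)=\frac{S(x,x_\iota)}{S_\tau(x,x_\iota)}\,e_{y_\iota},
$$
where $0/0=0$. The vote is zero if $A\cap A_\omega$ is empty. It has $\ell_1$ norm at most one, and deleting any index other than the winner leaves it unchanged. Given $\omega$, it does not depend on $\alpha$.

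**Lemma 4.2.** Let $\tilde p^A(x)=\mathbb E_{\rho_\alpha}V_\omega(A,x)$. Then $\tilde p^{[n]}=p^{[n]}$ and $\|\tilde p^{-i}(x)-p^{-i}(x)\|_1\le2\alpha_i$. Moreover,
$$
\mathrm{KL}(\rho_\alpha\|\pi)\le D_\tau(\alpha),\qquad\mathbb E_{\rho_\alpha}|A_\omega|\le1/\tau.
$$

For the pairwise bound, let $u_y(p)=p_y-\sum_{y'\ne y}p_{y'}$ and
$$
J_\tau(\alpha)=1-\mathbb E_{(X,Y)}u_Y\big(p^{[n]}(X)\big),\qquad
\hat J_\tau(\alpha)=1-\frac1n\sum_iu_{y_i}\big(p^{-i}(x_i)\big).
$$

**Theorem 4.3.** Fix $\tau\in[0,1]$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every probability vector $\alpha$ satisfies
$$
R(f_S)\le\hat R_{\gamma,\tau}(\alpha)+C\sqrt{\frac1n\min\Big\{\frac N\gamma,\ N+\frac1{\gamma^2\tau}\Big\}},
\qquad N=\frac{D_\tau(\alpha)}{\gamma^2}+\log\frac2\delta.\tag{3}
$$
On the same event, every $\alpha$ also satisfies
$$
R(f_S)\le J_\tau(\alpha)\qquad\text{and}\qquad
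\big|J_\tau(\alpha)-\hat J_\tau(\alpha)\big|\le C\sqrt{\frac{D_\tau(\alpha)+\log(2/\delta)}n}.\tag{4}
$$

**Remark 4.4.** At $\tau=0$ the proofs do not use $S\le1$, so any finite nonnegative similarity is allowed. Every term in (3) and (4) is then invariant under $S(x,t)\mapsto a(x)S(x,t)$ with $a>0$. For uniform weights, (3) reads
$$
R(f_S)\le\hat R_{\gamma,0}+C\sqrt{\frac{\log(2/\delta)}{\gamma n}}.
$$

**Remark 4.5.** If $m_i\ge2\gamma$ and $\alpha_i\le\gamma$, then $r_i\ge\gamma$. At most $1/\gamma$ weights exceed $\gamma$. Hence, for every $\tau$,
$$
\hat R_{\gamma,\tau}(\alpha)\le\frac1n\#\{i:m_i<2\gamma\}+\frac1{\gamma n}.
$$
Fix $\varepsilon\in(0,1]$ and apply (3) with $\tau=1$ and margin $\varepsilon\gamma/4$. This gives
$$
R(f_S)\le(1+\varepsilon)\hat R_n+\frac C{\varepsilon\gamma}\sqrt{\frac{1+\mathrm{KL}(\alpha)}n}+C\sqrt{\frac{\log(2/\delta)}n}.
$$
So this endpoint has the form of (1), up to the factor $1+\varepsilon$, without $c^2$ and without the spectral assumption. The complexity measures differ, and for a wide kernel with small $c^2R_0(B^++B^-)$ the bound (1) can still be numerically smaller.

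### 4.2 The Normalized Discriminative Similarity

Suppose $S$ is symmetric, and put $d_i=\sum_{j\ne i}\alpha_jS_\tau(x_i,x_j)$. When all $d_i$ are positive, expanding the definition of $\hat J_\tau$ gives
$$
\hat J_\tau(\alpha)=1-\frac1n\sum_{i<j}S^{\rm nor}_{ij}+\frac2n\sum_{i<j}S^{\rm nor}_{ij}\mathbf 1_{y_i\ne y_j},
\qquad S^{\rm nor}_{ij}=\Big(\frac{\alpha_j}{d_i}+\frac{\alpha_i}{d_j}\Big)S_{ij}.\tag{5}
$$
Thus (4) bounds the error by a sum of similarities between classes, with the local degrees $d_i$ in place of the global constant $\gamma$.

At $\tau=1$ we have $d_i=1-\alpha_i$, and (5) is within $2/n$ of the right side of (2) with $\gamma=1$. At $\tau=0$ the first two terms of (5) cancel, and
$$
R(f_S)\le\frac2n\sum_{i<j}S^{\rm nor}_{ij}\mathbf 1_{y_i\ne y_j}+C\sqrt{\frac{D_0(\alpha)+\log(2/\delta)}n}.
$$
Unlike (2), this bound can tend to zero for balanced classes.

## 5 Application to Data Clustering

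In clustering, the labeling is chosen after the data are seen, and usually so is the bandwidth. Neither choice is covered by (1) or by Theorem 4.3. The next theorem covers both.

Let $\mathcal G$ be a countable family of measurable maps $\mathcal X\to[c]$ that induces at most $\Pi$ labelings on any $2n$ points. Let $\varphi:\mathcal X\times\mathcal X\to\mathbb R^q$ be measurable, and put $S^\beta(x,t)=\exp(-\langle\beta,\varphi(x,t)\rangle)$.

**Theorem 5.1.** Let $x_1,\dots,x_n$ be i.i.d. and unlabeled. With probability at least $1-\delta$, the following holds for all $g\in\mathcal G$, all $\beta\in\mathbb R^q$ and all $\alpha$. With $S=S^\beta$, $y_i=g(x_i)$ and $Y=g(X)$, we have $R(f_S)\le J_0(\alpha)$ and
$$
\big|J_0(\alpha)-\hat J_0(\alpha)\big|\le C\sqrt{\frac{D_0(\alpha)+\log\Pi+q\log n+\log(2/\delta)}n}.
$$

Taking $q=1$ and $\varphi(x,t)=\|x-t\|^2$ covers all Gaussian bandwidths at once, in any dimension, at a cost of $\sqrt{\log n/n}$. Taking $q=d^2$ covers all Mahalanobis metrics on $\mathbb R^d$. No bound on the data or on the metric is needed.

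## 6 Conclusion

We bounded the error of the similarity-based classifier by relative leave-one-out margins and by a normalized discriminative similarity. The remainder depends on the learned weights through $D_\tau(\alpha)$, and not on the similarity, the dimension or the number of classes. At a fixed relative margin, the order of the remainder in (3) is optimal in the range given in Appendix B. We have not determined the optimal power of $\gamma$ when $\tau$ is small.

## A Connection to Nearest Neighbor Classification

Consider the $k$-nearest neighbor rule for an arbitrary measurable dissimilarity, with distance ties broken by index. Let $L$ be its error given the sample, and let $\hat L$ be its leave-one-out error.

**Theorem A.1.** For every distribution and every $\varepsilon>0$,
$$
\Pr\big[|L-\hat L|>k/n+\varepsilon\big]\le2\exp\big(-n\varepsilon^2/(50k)\big).
$$

*Proof.* Let $f(A,z)+\frac12$ be the zero-one loss at $z$ of the rule trained on $A$. If $|A|\le k$, the rule uses all of $A$, with a fixed prediction when $A$ is empty. At most $k$ deletions change the prediction, so $|\partial f|\le k$. Also $L-\hat L=\Delta(f)+\frac1nP\partial f([n])$. Apply Lemma 4.1(a) to $\pm f$ with $K=0$, $b=\frac12$ and $\kappa=k$. ∎

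In the inequality of Devroye and Wagner (1979a) on $\mathbb R^d$, the exponent has order $n\varepsilon^3/(k\Gamma_d)$, where $\Gamma_d$ grows exponentially with $d$.

## B Tightness of the Bound

Integrating the tail bound (3) at a fixed $\gamma$ shows that any data-dependent weights satisfy
$$\mathbb E[R(f_S)-\hat R_{\gamma,\tau}(\alpha)]=O\Big(\sqrt{(1+\mathbb ED_\tau(\alpha))/n}\Big).$$
The next theorem gives a matching lower bound.

**Theorem B.1.** There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\tau\in[0,1]$ and $0<\gamma\le1/8$. Let $M$ be an integer with $1\le M\le\min\{n,1/\tau\}/200$. Then there are a two-class distribution on a compact subset of $\mathbb R$, a continuous symmetric $S$, and data-dependent weights such that
$$
\mathbb ED_\tau(\alpha)\le350M,\qquad\mathbb E\big[R(f_S)-\hat R_{\gamma,\tau}(\alpha)\big]\ge c_0\sqrt{M/n}.
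$$

We always have $D_\tau\le\tau^{-1}\log n$, and (3) is vacuous once $D_\tau\ge n$. So the range of $M$ is the full relevant range, up to a factor $O(\log n)$ at its upper end.

*Proof.* **Construction.** Put $\eta=\max\{\tau,1/n\}$, so that $M\eta\le1/200$. Take disjoint compact intervals with the following masses and labels.

| Interval | Mass | Label |
|---|---|---|
| $G_1$ | $1/4$ | 1 |
| $Q_1,\dots,Q_M$ | $1/(16M)$ each | independent fair coin |
| $H_1,\dots,H_M$ | $\eta$ each | 2 |
| $G_2$ | the rest, at least $0.68$ | 2 |

Let $S=1$ on $G_1\times G_1$, $G_2\times G_2$, $G_2\times H_a$ and $H_a\times Q_a$, and let $S=16\eta$ on $G_1\times Q_a$, for every $a\in[M]$. Extend $S$ symmetrically and set it to zero elsewhere.

Let $\hat P$ be the empirical measure. Let $\mathcal E$ be the event that $\hat P(G_1)\in[0.2,0.3]$, $\hat P(\bigcup Q_a)\le0.1$ and $\hat P(G_2)\ge0.5$. By Hoeffding's inequality, $\Pr[\mathcal E^c]\le4e^{-n/400}$. Off $\mathcal E$ use uniform weights. On $\mathcal E$ choose the weights as follows.

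- Points in $G_1$ and in the $Q_a$ have weight $1/n$.
- If $H_a$ contains sample points, they share a total weight $w_a$ equally. Here $w_a=10\eta$ if label 2 has a strict sample majority in $Q_a$, and $w_a=\eta$ otherwise. If $H_a$ contains no sample point, put $w_a=0$.
- Points in $G_2$ share the remaining weight equally. This weight is at least $0.55$, so each of them gets between $0.55/n$ and $2/n$.

**The gap.** On $\mathcal E$, a point of $Q_a$ has score in $[3.2\eta,4.8\eta]$ for class 1 and score $w_a$ for class 2. Its denominator is at most $16\eta$. So the predicted class has relative margin at least $1/8$.

The other points have denominators at most one, and their absolute margins are at least:

- $0.2-1/n-0.008$ on $G_1$;
- $0.55-2/n$ on $G_2$;
- $0.45$ on $H_a$.

All these bounds hold with or without leaving the point out. Hence on $\mathcal E$ we have $R(f_S)=1/32$ and $\hat R_{\gamma,\tau}=\frac1n\sum_aE_a$. Here $E_a$ is the smaller of the two label counts in $Q_a$ if $H_a$ is occupied, and the count of label 2 otherwise.

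Define $E_a$ in the same way off $\mathcal E$, and let $N_a$ be the number of sample points in $Q_a$. Khintchine's inequality gives
$$
\mathbb E[E_a\mid x_1,\dots,x_n]\le N_a/2-\tfrac12\sqrt{N_a/3}\;\mathbf 1\{H_a\text{ is occupied}\}.
$$
We have $\mathbb EN_a=n/(16M)\ge12.5$. By Chebyshev's inequality, $N_a\ge n/(32M)$ with probability at least $0.68$. Also $H_a$ is occupied with probability at least $1-1/e$. Both events hold together with probability at least $0.3$.

So $\mathbb E[\frac1{32}-\frac1n\sum_aE_a]$ is at least a positive constant times $\sqrt{M/n}$. The event $\mathcal E^c$ changes the expected gap by at most $2\Pr[\mathcal E^c]$, which is negligible for $n\ge n_0$.

**The complexity.** Since $\log t\le t-1$, the $j$th numerator in $D_\tau$ is at most $n(\alpha_j-1/n)^2$.

Suppose $H_a$ contains $\nu\ge1$ points, and put $t=\nu/(n\eta)$. The numerators of these points sum to at most $\eta(100/t+t)$. Their denominators are at least $\eta/(1+t)$, as one checks separately for $\eta=\tau$ and $\eta=1/n$. The binomial bound $\mathbb E(\nu+1)^{-1}\le1/(n\eta)$ gives $\mathbb E[t^{-1}\mathbf 1_{\nu\ge1}]\le2$. Also $\mathbb Et=1$ and $\mathbb Et^2\le2$. So each $H_a$ contributes at most $303$ in expectation.

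The total weight of $G_2$ differs from $\hat P(G_2)$ by $v=\hat P(\bigcup H_a)-\sum_aw_a$. The numerators for $G_2$ sum to at most $2v^2\le2|v|$, and the denominators are at least $\eta/2$. The expected contribution of $G_2$ is therefore at most $(4/\eta)\cdot11M\eta=44M$. ∎

The confidence term is also necessary. Take $S\equiv1$, uniform weights, two classes and $\Pr[Y=2]=1/4$. Let $\gamma\le1/8$ and $n\ge3$. Whenever $n_2\le n/4$, we have $R(f_S)-\hat R_{\gamma,\tau}=1/4-n_2/n$ for every $\tau$. The binomial lower tail then forces a term of order $\sqrt{\log(1/\delta)/n}$.

## C Proofs

### C.1 Proof of Lemma 4.1

**An identity.** For nonempty $I\subseteq[n]$, define the hold-out deviation
$$
H_I(f)=Pf(I^c)-\frac1{|I|}\sum_{i\in I}f(I^c,z_i).
$$
Let $\Delta_m(f)$ be its average over all $I$ of size $m$, so that $\Delta_1=\Delta$. Equivalently, $\Delta_m(f)$ is the average of $Pf(A)-f(A,z_i)$ over pairs $(A,i)$ with $|A|=n-m$ and $i\notin A$.

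Take such a pair uniformly at random and delete a uniform element of $A$. The result is a uniform pair for $m+1$. Hence $\Delta_m(f)-\Delta_{m+1}(f)=\Delta_m(\partial f)/(n-m)$. Summing gives, for $1\le m_0\le n$,
$$
\Delta(f)=\Delta_{m_0}(f)+\sum_{m=1}^{m_0-1}\frac{\Delta_m(\partial f)}{n-m}.\tag{6}
$$
Note that $\partial f$ is also a rule.

**A hold-out inequality.** Let $\xi$ be a bounded random variable and let $\xi'$ be an independent copy. By symmetry and $\cosh t\le e^{t^2/2}$, we have $\mathbb E\exp(\lambda(\xi'-\xi)-\lambda^2(\xi'-\xi)^2/2)\le1$. Use $(\xi'-\xi)^2/2\le\xi^2+\xi'^2$, and apply Jensen's inequality in $\xi'$. This gives
$$
\mathbb E\exp\big(\lambda(\mathbb E\xi-\xi)-\lambda^2(\xi^2+\mathbb E\xi^2)\big)\le1.\tag{7}
$$

Let $(v,b_v)$ be $(f,b)$ or $(\partial f,\kappa)$. Fix $m$ and $\lambda>0$, and put
$$
W=\mathbb E_{\omega\sim\pi}\binom nm^{-1}\sum_{|I|=m}\exp\Big(\lambda mH_I(v_\omega)-\lambda^2\sum_{i\in I}\big(v_\omega(I^c,z_i)^2+Pv_\omega^2(I^c)\big)\Big).
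$$
Conditioning on $(z_j)_{j\notin I}$ and applying (7) shows that $\mathbb EW\le1$.

Now use Jensen's inequality over $I$, followed by the Donsker–Varadhan inequality $\mathbb E_\rho F\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^F$. Every $\rho$ as in (a) then satisfies
$$
\lambda m\,\mathbb E_\rho\Delta_m(v_\omega)\le K+2\lambda^2mb_v^2+\log W.\tag{8}
$$
With $\lambda=\sqrt{\Lambda/(2m)}/b_v$, this becomes
$$
\mathbb E_\rho\Delta_m(v_\omega)\le\frac{2b_v}{\sqrt m}\cdot\frac{K+\Lambda+\log W}{\sqrt{2\Lambda}}.\tag{9}
$$

**Part (a).** Take $m_0=\lceil nb/(4\kappa)\rceil$. For $m<m_0$ we have $n-m\ge3n/4$. Also $\sum_{m<m_0}m^{-1/2}\le\sqrt{nb/\kappa}$. Therefore
$$
\Sigma:=\frac{2b}{\sqrt{m_0}}+\sum_{m<m_0}\frac{2\kappa}{(n-m)\sqrt m}\le\frac{20}3\sqrt{\frac{b\kappa}n}.
$$
Insert (9) into each term of (6). By concavity of the logarithm,
$$
\mathbb E_\rho\Delta(f_\omega)\le\Sigma\,\frac{K+\Lambda+\log\bar W}{\sqrt{2\Lambda}},
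$$
where $\bar W$ is a fixed convex combination of the variables $W$. It does not depend on $\rho$, and $\mathbb E\bar W\le1$. With probability at least $1-\delta$ we have $\bar W\le1/\delta$. The right side is then at most $\Sigma\sqrt{2\Lambda}\le10\sqrt{b\kappa\Lambda/n}$.

**Part (b).** For $i\notin A_\omega$ we have $f_\omega(-i,\cdot)=f_\omega(A_\omega,\cdot)$. Repeat the derivation of (8) with $v=f$ and the single set $I=A_\omega^c$. The quadratic terms have $\rho$-expectation at most $2nb^2$. So, with probability at least $1-\delta$, every admissible $\rho$ satisfies
$$
\frac1n\mathbb E_\rho\sum_{i\notin A_\omega}\big(Pf_\omega(-i)-f_\omega(-i,z_i)\big)\le2b\sqrt{2\Lambda/n}.
$$
By the Cauchy–Schwarz inequality, the remaining terms contribute at most $\frac{2b}n\sum_i\sqrt{\rho(i\in A_\omega)}\le2b\sqrt{s/n}$. The two bounds sum to at most $4b\sqrt{(\Lambda+s)/n}$. ∎

### C.2 Proof of Lemma 4.2

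First let all indices of $A$ with finite times compete. The variables $T_j/S_\tau(x,x_j)$ are independent exponentials with rates $\alpha_jS_\tau(x,x_j)$. Each index wins with probability proportional to its rate, so the mean vote is $p^A(x)$. If all rates vanish, both the vote and $p^A(x)$ are zero.

When $\tau=0$, restricting to $A_\omega$ changes nothing. Suppose $\tau>0$, and let $j^*$ minimize $T_j$ over $[n]$. Every $j\notin A_\omega$ satisfies
$$
S_\tau(x,x_j)/T_j\le1/T_j<\tau/T_{j^*}\le S_\tau(x,x_{j^*})/T_{j^*}.
$$
So the restriction changes nothing when $j^*\in A$. Since $\Pr[j^*=i]=\alpha_i$, both statements about $\tilde p$ follow.

For the divergence we may assume $D_\tau(\alpha)<\infty$. Put $U=\min_lT_l/\tau$, with $U=\infty$ if $\tau=0$. This is a function of $\omega$. On the event $A_\omega=A$, the retained times have density
$$
\prod_{j\in A}\alpha_je^{-\alpha_jT_j}\prod_{j\notin A}e^{-\alpha_jU}
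$$
on the region $\max_{j\in A}T_j\le U$. Hence
$$
\log\frac{d\rho_\alpha}{d\pi}=\sum_j\Big(\mathbf 1_{j\in A_\omega}\log(n\alpha_j)-(\alpha_j-1/n)\min\{T_j,U\}\Big).
$$

Let $U_j=\min_{l\ne j}T_l/\tau$, which is independent of $T_j$. Since $\tau\le1$, we have $\min\{T_j,U\}=\min\{T_j,U_j\}$. If $\alpha_j>0$, then $j\in A_\omega$ exactly when $T_j\le U_j$. Conditioning on $U_j$ gives
$$
\Pr[j\in A_\omega]=\alpha_j\,\mathbb E\min\{T_j,U\},
$$
and this also holds when $\alpha_j=0$. Therefore
$$
\mathrm{KL}(\rho_\alpha\|\pi)=\sum_j\big(\alpha_j\log(n\alpha_j)-\alpha_j+1/n\big)\,\mathbb E\min\{T_j,U\}.
$$
Finally, $\min_lT_l$ is exponential with rate one. So $\mathbb E\min\{T_j,U\}\le1/\max\{\alpha_j,\tau\}$, which gives both remaining claims. ∎

### C.3 Proof of Theorem 4.3

We prove each of (3) and (4) with probability $1-\delta$. Halving $\delta$ then only changes $C$.

**A reduction.** Let $\psi_y:\mathbb R^c\to\mathbb R$ be $\ell$-Lipschitz for the $\ell_1$ norm, for each $y$. Put $F(A,(x,y))=\psi_y(\tilde p^A(x))$, and define $\Delta(F)$ by the same formula as for rules.

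Only the deletion of the winner changes a vote, so $\sum_i\|\tilde p^{[n]}(x)-\tilde p^{-i}(x)\|_1\le2$. Together with Lemma 4.2 and $\sum_i\alpha_i=1$, this gives
$$
\Big|\mathbb E_{(X,Y)}\psi_Y(p^{[n]}(X))-\frac1n\sum_i\psi_{y_i}(p^{-i}(x_i))-\Delta(F)\Big|\le\frac{4\ell}n.\tag{10}
$$

**Proof of (4).** We always have $u_y(p^{[n]}(x))\le1$, and this quantity is at most zero when $f_S(x)\ne y$. Hence $R(f_S)\le J_\tau(\alpha)$.

Take $\psi_y=u_y$, so that $\ell=1$, and let $f_\omega(A,(x,y))=u_y(V_\omega(A,x))$. Then $|f|\le1$ and $|\partial f|\le2$. By linearity, $\Delta(F)=\mathbb E_{\rho_\alpha}\Delta(f_\omega)$.

For each integer $K\ge1$, apply Lemma 4.1(a) to $\pm f$ with failure probability $\delta e^{-K}/2$. The failure probabilities sum to less than $\delta$. Given $\alpha$ with $D_\tau(\alpha)<\infty$, use $K=\lfloor D_\tau(\alpha)\rfloor+1$. Lemma 4.2 and (10) now give (4).

**Proof of (3).** In this part, $\|\cdot\|$ is the Euclidean norm.

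*Step 1: a smooth loss.* Let $\mathcal K_y=\{p:p_y-p_{y'}\ge\gamma\text{ for all }y'\ne y\}$, which is closed and convex. Define
$$
\chi(p)=\frac2{\gamma^2}\operatorname{dist}(p,\mathcal K_y)^2,\qquad\psi_y(p)=1-(1-\chi(p))_+^2.
$$
Then $\psi_y$ takes values in $[0,1]$ and vanishes on $\mathcal K_y$. If $p_y\le p_{y'}$ for some $y'\ne y$, the distance is at least $\gamma/\sqrt2$, so $\psi_y(p)=1$.

The gradient of $\chi$ is $4/\gamma^2$-Lipschitz. It has norm at most $2\sqrt2/\gamma$ on the convex set $\{\chi\le1\}$. Also $\nabla\psi_y=2(1-\chi)_+\nabla\chi$ vanishes outside this set and on its boundary. It follows that $\|\nabla\psi_y\|\le6/\gamma$ and that $\nabla\psi_y$ is $24/\gamma^2$-Lipschitz. By (10),
$$
R(f_S)-\hat R_{\gamma,\tau}(\alpha)\le\Delta(F)+\frac{24}{\gamma n}.\tag{11}
$$

*Step 2: an expansion into rules.* Let $k_l=2^l\lceil\gamma^{-2}\rceil$ for $l\ge0$, so that $2^l\le\gamma^2k_l\le2^{l+1}$. Let $\bar V_k$ and $\bar V_k'$ be the mean votes of two independent groups of $k$ independent races. Put
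$$
G_y(v,v')=\psi_y\Big(\frac{v+v'}2\Big)-\frac{\psi_y(v)+\psi_y(v')}2.
$$
Define the rules
$$
f^{(-1)}=\psi_y(\bar V_{k_0}),\qquad f^{(l)}=G_y(\bar V_{k_l},\bar V'_{k_l})\quad(l\ge0).
$$
The parameter of each rule is its tuple of races.

In Steps 2–4, $\mathbb E$ denotes expectation over independent races with law $\rho_\alpha$. We have $\mathbb Ef^{(l)}=\mathbb E\psi_y(\bar V_{k_{l+1}})-\mathbb E\psi_y(\bar V_{k_l})$ for $l\ge0$. Also $|\mathbb E\psi_y(\bar V_k)-F|\le6/(\gamma\sqrt k)$, uniformly in $A$ and $z$. Hence
$$
\Delta(F)=\sum_{l\ge-1}\mathbb E\Delta(f^{(l)}).\tag{12}
$$

*Step 3: moments.* We claim that for all $A$, all $z$ and all $l\ge-1$,
$$
\big(\mathbb E(f^{(l)})^2\big)^{1/2}\le b_l:=21\cdot2^{-l},\qquad
\big(\mathbb E(\partial f^{(l)})^2\big)^{1/2}\le\kappa_l:=\frac{68}\gamma\,2^{-l/2}.\tag{13}
$$
For $l=-1$ this follows from $|f^{(-1)}|\le1$ and $|\partial f^{(-1)}|\le12/\gamma$.

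Let $l\ge0$ and $k=k_l$. By Step 1, $|G_y(v,v')|\le3\|v-v'\|^2/\gamma^2$, and each of the two partial gradients of $G_y$ has norm at most $6\|v-v'\|/\gamma^2$.

Pair the races of the two groups. Then $\xi^A=\bar V_k(A,x)-\bar V'_k(A,x)$ is a sum of $k$ independent centered vectors of norm at most $2/k$. So $\mathbb E\|\xi^A\|^2\le4/k$ and $\mathbb E\|\xi^A\|^4\le48/k^2$. The fourth moment gives the first bound in (13).

Let $\iota_1,\dots,\iota_{2k}$ be the winners of the races on $(A,x)$. If race $r$ has no winner, read $A\setminus\{\iota_r\}$ as $A$. Deleting $j$ moves the two mean votes by a total distance of at most $\frac2k\#\{r:\iota_r=j\}$. Integrating the gradient along the corresponding segment and summing over $j$ gives
$$
|\partial f^{(l)}|\le\frac{24}{\gamma^2}\cdot\frac1{2k}\sum_{r=1}^{2k}\max\big\{\|\xi^A\|,\|\xi^{A\setminus\{\iota_r\}}\|\big\}.
$$

Condition on the pair that contains race $r$. Then $\iota_r$ is fixed. The vector $\xi^{A\setminus\{\iota_r\}}$ is the sum of one fixed vector and $k-1$ independent centered vectors, all of norm at most $2/k$. Its second moment is therefore at most $4/k$. By convexity, $\mathbb E(\partial f^{(l)})^2\le(24/\gamma^2)^2\cdot8/k$. This proves (13).

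*Step 4: summation.* Fix an integer $t\ge1$, and consider all $\alpha$ with $D_\tau(\alpha)\le t\gamma^2$. The rule $f^{(l)}$ uses at most $2^{l+2}/\gamma^2$ races. By Lemma 4.2, their joint law has divergence at most $2^{l+2}t$ from the product of copies of $\pi$. The union of their sets $A_\omega$ has expected size at most $2^{l+2}/(\gamma^2\tau)$.

Note that $b_l\le\kappa_l$. Apply both parts of Lemma 4.1, omitting (b) if $\tau=0$, each with failure probability $\delta e^{-t}2^{-l-3}$. Summed over both parts, all $t\ge1$ and all $l\ge-1$, these probabilities are less than $\delta$. With $N_t=t+\log(2/\delta)$, we obtain
$$
\mathbb E\Delta(f^{(l)})\le C\min\left\{2^{-l/4}\sqrt{\frac{N_t}{\gamma n}},\ \ 2^{-l/2}\sqrt{\frac{N_t+1/(\gamma^2\tau)}n}\right\}.
$$
Both series converge.

Given $\alpha$ with $D_\tau(\alpha)<\infty$, take $t=\lfloor D_\tau(\alpha)/\gamma^2\rfloor+1$, so that $N_t\le3N$. Then (11) and (12) give (3), apart from the term $24/(\gamma n)$. The minimum in (3) is at least $(\log2)/\gamma$. So this term is absorbed when $\gamma n\ge1$, and (3) is trivial otherwise. ∎

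### C.4 Proof of Theorem 5.1

Both $J_0$ and $\hat J_0$ are continuous in $\beta$, so it suffices to treat rational $\beta$. We may assume that all weights are positive, since otherwise $D_0=\infty$.

We follow the proof of (4). For nonempty $A$, the rule $f^{g,\beta}_\omega(A,x)$ equals $1$ if $g(x_\iota)=g(x)$ and $-1$ otherwise. The winner $\iota$ minimizes $\langle\beta,\varphi(x,x_j)\rangle+\log T_j$ over $j\in A$. Let $(v,b_v)$ be $(\pm f,1)$ or $(\pm\partial f,2)$.

Fix $\omega$, a set $I$ of size $m$, the points $(x_j)_{j\notin I}$, and $2m$ test points. The values of $v^{g,\beta}_\omega(I^c,\cdot)$ at the test points are determined by two things: the labels that $g$ gives to at most $2n$ points, and the signs of at most $n^3$ affine functions of $\beta$.

A family of $H$ affine functions on $\mathbb R^q$ has at most $\sum_{i\le q}2^i\binom Hi\le(2H+1)^q$ sign patterns, with zeros allowed. So there are at most $\Pi'=\Pi(2n^3+1)^q$ vectors of values.

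Symmetrization with a ghost sample and Hoeffding's lemma now give, for every $\lambda>0$,
$$
\mathbb E\sup_{g,\beta}\exp\big(\lambda mH_I(v^{g,\beta}_\omega)\big)\le\Pi'\,e^{2\lambda^2mb_v^2}.
$$
Let $W$ be this supremum, averaged over $I$ and over $\omega\sim\pi$, and divided by the right side. Then $\mathbb EW\le1$. Inequality (8) holds for all $g$ and $\beta$ simultaneously, with $K+\log\Pi'$ in place of $K$.

The remaining steps in the proofs of Lemma 4.1(a) and of (4) apply unchanged. Since $\log\Pi'\le\log\Pi+Cq\log n$, the theorem follows. ∎
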